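# Minimal Total Dominating Sets and Hypergraph Maximal Independent Sets in poly(log Δ, log log n) Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a randomized distributed algorithm that finds, with high probability, a minimal total dominating set in $O(\log^7\Delta+\log^7\log n)$ rounds. The input is any graph with $n$ vertices, maximum degree at most $\Delta$ and no isolated vertex. We use the synchronous LOCAL model, in which messages are unbounded, and the vertices know $n$ and $\Delta$. The previous bounds were $O(\log^2 n)$ and $O(\Delta^2+\log^* n)$. The same running time holds for maximal independent sets in all hypergraphs whose degrees and edge sizes are at most $\Delta$. Together with known lower bounds, this determines the randomized round complexity of both problems up to a polynomial when $\log\log n\le\Delta\le n$.

**Keywords:** distributed algorithm; total domination; hypergraph; maximal independent set; communication rounds

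**MSC:** 05C69; 05C65; 68W15

## 1. Introduction

A *total dominating set* (TDS) of a graph is a set $T$ that contains a neighbor of every vertex [1]. It is *minimal* if no vertex can be dropped from it. When $T$ is a placement of servers, minimality means that every server is indispensable to some client.

Wang and Wang [2], building on Kuhn and Wattenhofer [3], approximate the minimum fractional TDS in a number of rounds that does not depend on the size of the network. They compare their method with the self-stabilizing algorithm of Belhoul et al. [4], which returns a minimal TDS but has a running time bound polynomial in the size of the network. This raises the question of whether minimality can also be achieved locally.

For ordinary domination, the answer is known. A maximal independent set (MIS) is a minimal dominating set, and it can be found in $O(\log\Delta)+\mathrm{poly}(\log\log n)$ rounds [5,10]. A minimal TDS, however, is the complement of an MIS in the *hypergraph* of open neighborhoods. The known algorithms for that task take $O(\log^2 n)$ rounds [6] or $O(\Delta^2+\log^* n)$ rounds (see [7]). We know of no earlier bound that is polylogarithmic in $\Delta$ and sublogarithmic in $n$.

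We prove such a bound for randomized algorithms in the LOCAL model. If all degrees and edge sizes of a hypergraph are at most $\Delta$, then an MIS can be found with high probability in
$$O(\log^7\Delta+\log^7\log n)$$
rounds (Theorem 1). Hence any given TDS can be pruned to a minimal one in this time (Theorem 3). In particular, the pruning can follow any approximation algorithm without harming its ratio. If each vertex may be redundant with probability $\varepsilon$, then $O(\log^6(\Delta/\varepsilon))$ rounds suffice, independently of $n$.

The algorithm runs the random greedy process in short time windows and defers the few places where the process is hard to simulate. There are two difficulties. Accepting a vertex shrinks edges, so the residual degrees of a hypergraph can increase. Also, the deferrals depend on the process and could bias it. We handle both with one observation: near a vertex that has not been deferred, compatible vertices can be made to arrive earlier without changing any other decision, once the deferrals caused in that neighborhood are switched off. This gives joint moment bounds for the residual degrees that do not involve $n$.

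Section 2 reviews earlier work, and Section 3 collects notation and standard tools. Section 4 presents and analyzes the algorithm. Section 5 lists open questions, and Appendix A derives the lower bounds.

## 2. Related Work

Self-stabilizing algorithms for minimal TDS were given by Goddard et al. [8] and by Belhoul et al. [4], who also treat total $k$-domination. Kutten et al. [6] began the distributed study of hypergraph MIS and obtained $O(\log^2 n)$ rounds from the decomposition of Linial and Saks [9]. The decomposition of Ghaffari and Grunau [10] nearly matches this deterministically.

For degree $\Delta$ and edge size $r$, a coloring argument gives $O(\Delta r+\log^* n)$ rounds. Balliu et al. [7] improved this when $r\gg\Delta$, with at least a quadratic dependence on $\Delta$. With short messages, Kuhn and Zheng [11] obtained $\mathrm{polylog}\,n$ rounds for linear hypergraphs.

Our degree condition comes from Beame and Luby [12] and Kelsen [13]. Harris [14] sharpened their analysis to a running time of $(\log n)^{2^{r+3}+O(1)}$. Reducing the edge size by sampling appears in [6,15]. For graphs, Blelloch et al. [16] analyzed the random greedy process through prefixes of the random order, and Fischer and Noever [17] determined its depth.

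We follow the shattering framework of Beck [18], Barenboim et al. [19] and Ghaffari [5]. The counting in Lemma 5 is in the spirit of Razborov's proof of the switching lemma [20]. Lemma 7 adapts the tree-graph inequality of Aizenman and Newman [21].

Lower bounds for MIS in graphs are due to Kuhn et al. [22] and Balliu et al. [23]. Khoury and Schild [24] recently proved an $\Omega(\log n/\log\log n)$ randomized lower bound when the degree is unrestricted. Running times far below $\log n$ therefore require a restriction such as a degree bound.

## 3. Preliminaries

Let $H=(V,E)$ be a hypergraph with at most $n$ vertices and with nonempty edges. It is *$\Delta$-bounded* if every vertex lies in at most $\Delta$ edges and every edge has at most $\Delta$ vertices. Since $\Delta$ is only an upper bound, we assume that it exceeds a sufficiently large absolute constant.

A set is *independent* if it contains no edge, and *dependent* otherwise. An independent set $I$ *settles* $v$ if $v\in I$ or $I\cup\{v\}$ is dependent. A settled vertex stays settled as $I$ grows, and $I$ is an MIS exactly when it settles every vertex.

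Let $G_H$ be the graph joining two vertices when they share an edge. Distances refer to $G_H$, and the components of a vertex set are those of the subgraph it induces. We write $B(U,k)$ for the set of vertices within distance $k$ of $U$, so that $|B(v,k)|\le\Delta^{2k}$. A set is *separated* if its vertices are pairwise at distance at least 4.

In the LOCAL model, vertices have distinct $O(\log n)$-bit identifiers and private randomness, and they know $n$ and $\Delta$. In each round they exchange arbitrary messages with their neighbors. For a hypergraph, the network is $G_H$ and each vertex knows its edges. "With high probability" means with probability at least $1-n^{-c}$, for any fixed $c$.

We use Harris's inequality [25]: for independent bits, conditioning on a decreasing event does not increase the expectation of an increasing function.

Call a random set $F\subseteq V$ *scattered* if $\Pr[S\subseteq F]\le\Delta^{-30|S|}$ for every separated set $S$. The next two lemmas are standard [18,19].

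**Lemma 1.** *Let $F$ be scattered and let $m\ge1$ be an integer. With probability at least $1-n2^{-m}$, every component of $B(F,3)$ has fewer than $\Delta^{12}m$ vertices.*

**Proof of Lemma 1.** Let $\Gamma$ be a component. The set $F\cap\Gamma$ is connected by steps of length at most 7. A maximal separated subset $S$ of it is connected by steps of length at most 13, and $\Gamma\subseteq B(S,6)$.

If $|\Gamma|\ge\Delta^{12}m$, then $F$ contains a separated $m$-set connected by such steps. Counting spanning trees gives at most $n(4\Delta^{26})^m$ candidates, and each lies in $F$ with probability at most $\Delta^{-30m}$. □

**Lemma 2.** *Let $N\ge\log n$, and let $U_1,\dots,U_M$ be vertex sets whose components have at most $N$ vertices. Any independent set can be extended to one that settles $\bigcup_a U_a$ in $O(\log^3N+M\log^2N)$ rounds.*

**Proof of Lemma 2.** We use the following result of [10]. On graphs with at most $N$ vertices and $O(\log N)$-bit identifiers, a deterministic algorithm computes an $O(\log N)$-coloring whose monochromatic components have diameter $O(\log N)$. It takes $T=\log^2N\,(\log\log N)^{O(1)}$ rounds.

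To shorten the identifiers, color the $6T$-th power of each $G_H[U_a]$ properly with $O(N^2)$ colors. Linial's algorithm [26] does this in $O(T\log^*n)=O(\log^3N)$ rounds. These colors can serve as identifiers: they are distinct in each ball of radius $3T$, and that ball determines whether the output is valid at its center.

Compute the $M$ decompositions in parallel. Then treat the sets $U_a$, and the colors within each, in turn. Each monochromatic component extends the independent set greedily over its own vertices in $O(\log N)$ rounds. No edge meets two components that act at the same time. □

## 4. Algorithm for the Minimal TDS Problem

Set
$$r=40\lceil\log_2\Delta\rceil,\qquad K=3r,\qquad \delta=\frac1{400r^2K}.$$
Until the end of Lemma 8, $H$ is a $\Delta$-bounded hypergraph whose edges have at most $r$ vertices. Algorithm 2 will remove this restriction.

Let $t_0=0$, $t_1=1/(50\Delta)$, and $t_{i+1}=(1+\delta)t_i$ for $i\ge1$. Let $W$ be the first index with $t_W\ge30\ln\Delta$, so that $W=O(\log^4\Delta)$. *Window* $i$ is the interval $(t_i,t_{i+1}]$, and $p_i$ is its length.

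A *state* is a pair $(A,Z)$, where $A$ is an independent set of accepted vertices and $Z$ is a set of deferred vertices. The two sets may overlap. We use the following terms.

- A vertex $v$ is *live* if $v\notin A\cup Z$ and $A\cup\{v\}$ is independent.
- A *circuit* is an inclusion-minimal set $C$ of live vertices for which $A\cup C$ is dependent.
- For $X\ne\emptyset$ and $j\ge1$, $d_j(X)$ is the number of circuits $C\supseteq X$ with $|C\setminus X|=j$.
- A vertex $x$ is *heavy* at time $t_i$ if $d_j(X)>(50p_i)^{-j}$ for some $X\ni x$ and some $j\ge1$.

Every circuit has at least two vertices and equals $e\setminus A$ for some edge $e$. Whether $C$ is a circuit depends only on $Z\cap C$ and $A\cap B(C,1)$.

In each window, some live vertices are *marked*. Join two marked vertices if they lie in a fully marked circuit, and call the resulting connected classes *clusters*. A cluster is *long* if two of its vertices are at distance more than $r$ in $G_H$.

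**Algorithm 1** Random greedy with deferral

1. Set $A:=Z:=\emptyset$. Each vertex $v$ draws an independent exponential *clock* $\tau_v$ of mean 1.
2. For $i=0,\dots,W-1$:
   - (a) Let $F_i$ be the set of heavy vertices. Set $Z:=Z\cup B(F_i,3)$.
   - (b) Mark the live vertices with $\tau_v\in(t_i,t_{i+1}]$. Let $D_i$ be the union of the long clusters.
   - (c) Take the marked vertices in the order of their clocks, and add $v$ to $A$ whenever $A\cup\{v\}$ is independent.
   - (d) Set $Z:=Z\cup B(D_i,3)$.
3. Let $F_W:=\{v:\tau_v>t_W\}$. Output $A\setminus\bigcup_iD_i$.

The $2W+1$ sets $B(F_i,3)$ and $B(D_i,3)$ are the *deferred sets*.

As an example, take the edges $\{1,2,3\}$, $\{2,3,4\}$ and $\{4,5\}$, with $A=\{1\}$ and $Z=\emptyset$. The circuits are $\{2,3\}$ and $\{4,5\}$. If the vertices $3,4,2$ are marked in this order, then the clusters are $\{2,3\}$ and $\{4\}$. Step (c) accepts 3 and 4 and rejects 2.

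For the analysis, step (c) treats $v$ at time $\tau_v$, when its clock *rings*. Step (d) takes place at time $t_{i+1}$, and step (a) immediately after $t_i$. We ignore the null event that two clocks coincide or that a clock equals some $t_i$.

Let $(A_s,Z_s)$ be the state at time $s$. It is determined by the history $\mathcal F_s$ of the clocks that have rung by then. A vertex is accepted when it rings exactly if it is outside $Z$ and keeps $A$ independent. In particular, a live vertex has not yet rung.

**Lemma 3.** *The output of Algorithm 1 and its deferred sets can be computed in $O(\log^5\Delta)$ rounds. The output is independent and settles every vertex outside the deferred sets.*

**Proof of Lemma 3.** Let $D$ be the union of the sets $D_i$ found so far. We maintain that, between windows, every vertex knows whether it is in $Z$, and every vertex outside $D$ knows whether it is in $A$. Since $B(D,3)\subseteq Z$, the live vertices, circuits and heavy vertices can be found in $O(1)$ rounds.

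A set of marked vertices can be added to $A_{t_i}$ exactly if it contains no circuit. So step (c) acts on each cluster separately. In $O(r)$ rounds, a marked vertex either finds that its cluster is long, or learns the cluster and carries out step (c) on it. The outcome on long clusters is never computed. This maintains the invariant, and the total time is $O(Wr)$.

A vertex $v$ outside the deferred sets has rung and has no neighbor in $D$. It was either accepted or rejected because of an edge $e$ with $e\setminus\{v\}\subseteq A\setminus D$. In both cases the output settles it. □

We next show that the heavy vertices are scattered. Fix a separated set $S$. The *$S$-protected process* is Algorithm 1 with two changes: heavy vertices in $B(S,3)$ are left out of $F_i$, and long clusters that meet $B(S,3)$ are left out of $D_i$. This process is used only in the analysis.

**Lemma 4.** *Run the $S$-protected process with clocks $\tau$ until a time $t\le t_W$. Let $Y\subseteq B(S,1)$ consist of vertices that are accepted or live at time $t$, and suppose that $A^*=A_t\cup Y$ is independent. Let $\tau'$ agree with $\tau$ outside $Y$, and let $\tau'_y\le\min\{\tau_y,t\}$ for $y\in Y$. Then the run with clocks $\tau'$ satisfies, for all $s\le t$,*
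$$Z'_s=Z_s,\qquad A'_s=\{v\in A^*:\tau'_v\le s\}.$$

**Proof of Lemma 4.** We use induction over the steps of the two runs in time order. While the claim holds, we have $A_s\subseteq A'_s\subseteq A_s\cup Y$.

Suppose that $v$ rings at time $s\le t$ in the second run. If $v\in A^*$, then in the first run $v$ is accepted no earlier than $s$ or is live at time $t$. Hence $v\notin Z_s$. Since $A^*$ is independent, the second run accepts $v$.

If $v\notin A^*$, then $v$ also rings at time $s$ in the first run and is rejected there. The second run has the same deferred vertices and a superset of the accepted ones, so it also rejects $v$.

Now consider the deferrals. The accepted sets and the clocks differ only in $B(S,1)$. Hence the runs have the same circuits disjoint from $B(S,2)$ and the same marks outside $B(S,2)$. Any circuit through a vertex outside $B(S,3)$ is disjoint from $B(S,2)$.

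The runs therefore have the same heavy vertices outside $B(S,3)$ and the same clusters disjoint from $B(S,3)$. Only these cause deferrals in the protected process. □

For each $x\in S$, fix a set $X_x$ with $x\in X_x\subseteq B(x,1)$ and an integer $j_x\ge1$. Put
$$J=\sum_{x\in S}j_x,\qquad \Phi_s=\prod_{x\in S}d_{j_x}(X_x),$$
where the degrees are taken at time $s$ of the $S$-protected process.

**Lemma 5.** *For $0\le s<s'\le t_W$, we have $\mathbb E[\Phi_{s'}\mid\mathcal F_s]\le\big(r/(s'-s)\big)^J$.*

**Proof of Lemma 5.** All probabilities in this proof are conditional on $\mathcal F_s$. Consider tuples $Q=(Q_x)_{x\in S}$, where $Q_x\subseteq B(x,1)\setminus X_x$ consists of $j_x$ vertices that have not rung by time $s$. Put $Y=\bigcup_xQ_x$, so that $|Y|=J$.

Let $\mathcal E_Q$ be the event that every $X_x\cup Q_x$ is a circuit at time $s'$. Then $\Phi_{s'}$ counts the events $\mathcal E_Q$ that occur. Since live vertices have not rung,
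$$\mathcal E_Q=\mathcal G_Q\cap\{\tau_y>s'\text{ for all }y\in Y\},$$
where $\mathcal G_Q$ depends only on the clocks outside $Y$. Define
$$\mathcal E'_Q=\mathcal G_Q\cap\{s<\tau_y\le s'\text{ for all }y\in Y\}.$$
The clocks are independent and memoryless, so
$$\Pr[\mathcal E'_Q]=(e^{s'-s}-1)^J\Pr[\mathcal E_Q]\ge(s'-s)^J\Pr[\mathcal E_Q].\tag{1}$$

Suppose that $\mathcal E'_Q$ occurs. Let $A$ be the set that would be accepted by time $s'$ if the clocks of $Y$ exceeded $s'$. In that run, every $X_x\cup Q_x$ is a circuit, so every $A\cup Q_x$ is independent. No edge meets two of the sets $Q_x$, so $A\cup Y$ is independent. By Lemma 4, the actual run has $A_{s'}=A\cup Y$.

For each $x$, the set $A_{s'}\cup X_x$ contains an edge. Every such edge meets $X_x$, so it lies in $B(x,2)$ and misses $Q_{x'}$ for $x'\ne x$. It therefore lies in $A\cup X_x\cup Q_x$. By minimality of the circuit, it contains $Q_x$.

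Thus $Q_x$ is a $j_x$-subset of the first edge, in a fixed order, that is contained in $A_{s'}\cup X_x$. This edge does not depend on $Q$. Hence at most $r^J$ of the events $\mathcal E'_Q$ occur at once. Summing (1) over $Q$ proves the lemma. □

Lemma 5 bounds only a first moment. To obtain higher moments, we show that a circuit present at time $t$ was probably present at $K$ consecutive checkpoints.

**Lemma 6.** *Each of the sets $F_0,\dots,F_W$ in Algorithm 1 is scattered.*

**Proof of Lemma 6.** We have $F_0=\emptyset$, because $d_j(X)\le\Delta=(50p_0)^{-1}$. Vertices lie in $F_W$ independently, with probability at most $\Delta^{-30}$.

Let $1\le i<W$ and $t=t_i$. Fix a nonempty separated set $S$, together with $X_x$ and $j_x$ as above, and consider the $S$-protected process. Put
$$\theta=1-\frac1{2r},\qquad s_k=\theta t+\frac{kt}{2rK}\quad(0\le k\le K).$$
Applying Lemma 5 to the $K$ consecutive intervals gives
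$$\mathbb E\prod_{k=1}^K\Phi_{s_k}\le\left(\frac{2r^2K}{t}\right)^{JK}.\tag{2}$$

Let $\mathcal E$ be the event that the state at time $t$ is a given pair $(A,Z)$, and let $Y\subseteq A\cap B(S,1)$. Multiply the clocks of $Y$ by $\theta$. By Lemma 4, this maps $\mathcal E$ injectively into $\mathcal E\cap\{Y\subseteq A_{\theta t}\}$. The map has Jacobian $\theta^{|Y|}$ and does not decrease the density of the clocks. Hence
$$\Pr[Y\subseteq A_{\theta t}\mid\mathcal E]\ge\theta^{|Y|}.\tag{3}$$

On $\mathcal E$, the number $\Phi_t^K$ counts the arrays $(C_{x,k})_{x\in S,\,1\le k\le K}$ of circuits with $C_{x,k}\supseteq X_x$ and $|C_{x,k}\setminus X_x|=j_x$. Fix such an array and choose edges with $e_{x,k}\setminus A=C_{x,k}$. Let $Y=A\cap\bigcup_{x,k} e_{x,k}$. Then $Y\subseteq B(S,1)$ and $|Y|\le rK|S|$.

Suppose that $Y\subseteq A_{\theta t}$, and let $s\in[\theta t,t]$. Then $A_s\cup C_{x,k}$ contains $e_{x,k}$. Since $A_s\subseteq A$ and $Z_s\subseteq Z$, the vertices of $C_{x,k}$ are live at time $s$, and every proper subset of $C_{x,k}$ can be added to $A_s$. So $C_{x,k}$ is a circuit at time $s$, and the array is also counted by $\prod_k\Phi_{s_k}$.

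By (3) and $\theta^r\ge1/2$, this happens with conditional probability at least $2^{-K|S|}$. Using (2) and $J\ge|S|$, we obtain
$$\mathbb E\,\Phi_t^K\le2^{K|S|}\,\mathbb E\prod_{k=1}^K\Phi_{s_k}\le\left(\frac{4r^2K}{t}\right)^{JK}.\tag{4}$$

If each pair $(X_x,j_x)$ witnesses that $x$ is heavy, then $\Phi_t>(50\delta t)^{-J}=(8r^2K/t)^J$. By (4) and Markov's inequality, this has probability at most $2^{-K|S|}$.

A witness $X_x$ lies in an edge through $x$, so there are at most $\Delta2^rr$ possible pairs for each $x$. Hence all vertices of $S$ are heavy at time $t$ of the protected process with probability at most
$$(\Delta2^rr\,2^{-K})^{|S|}\le\Delta^{-30|S|}.$$

Finally, run Algorithm 1 with the same clocks. The two processes agree until Algorithm 1 makes a deferral for a heavy vertex or a long cluster that meets $B(S,3)$. That deferral puts a vertex of $S$ into $Z$.

If $S\subseteq F_i$ in Algorithm 1, then all of $S$ is live at time $t$, so no such deferral has happened. All of $S$ is then heavy in the protected process too, and the bound follows. □

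We turn to the long clusters. Fix a window $i$ and condition on $\mathcal F_{t_i}$. After step (a), no circuit contains a heavy vertex, so
$$d_j(X)\le(50p_i)^{-j}\qquad\text{for all }X\ne\emptyset,\ j\ge1.\tag{5}$$
The live vertices are marked independently with probability $q=1-e^{-p_i}\le p_i$. Let $\kappa(z)$ be the size of the cluster of $z$, with $\kappa(z)=0$ if $z$ is unmarked.

**Lemma 7.** *For every vertex $z$, we have $\Pr[z\in D_i]\le16\cdot2^{-r}$ and $\mathbb E\exp(2\kappa(z)/\Delta^3)\le6$.*

**Proof of Lemma 7.** We may assume that $z$ is live. A *chain* $\pi$ from $z$ consists of $C_0=\{z\}$ and distinct circuits $C_1,\dots,C_m$, where $m\ge0$, consecutive sets meet, and nonconsecutive sets are disjoint.

Put $j_k=|C_k\setminus C_{k-1}|\ge1$. The chain has $|\pi|=1+\sum_kj_k$ vertices. Any shortest sequence of marked circuits from $z$ to a vertex of its cluster is a chain.

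For $k\ge2$, the set $C_k\cap C_{k-1}$ is a nonempty subset of $C_{k-1}\setminus C_{k-2}$, so it has at most $2^{j_{k-1}}$ possible values. By (5), at most $\prod_k(25p_i)^{-j_k}$ chains from $z$ have given values $j_1,\dots,j_m$. Therefore
$$\sum_{\pi\text{ from }z}(8q)^{|\pi|}\le8\sum_{m\ge0}\Big(\sum_{j\ge1}(8/25)^j\Big)^m\le16.\tag{6}$$

If $z\in D_i$, then some vertex of its cluster is at distance more than $r/2$ from $z$. Hence some chain from $z$ with $|\pi|>r/2$ is fully marked. By (6), this has probability at most $16\cdot8^{-r/2}\le16\cdot2^{-r}$.

For the second bound, we encode each tuple $(y_1,\dots,y_k)$ of vertices in the cluster. Start with $U_0=\{z\}$. If $y_a\in U_{a-1}$, put $n_a=0$ and $U_a=U_{a-1}$.

Otherwise, take a shortest sequence of marked circuits from $U_{a-1}$ to $y_a$. If it consists of one circuit, let $\pi_a$ be the one-vertex chain $\{y_a\}$. If it is longer, form $\pi_a$ by replacing the first circuit with a vertex that it shares with the second.

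In both cases, $\pi_a$ is a fully marked chain that starts in $B(U_{a-1},1)$, avoids $U_{a-1}$ and contains $y_a$. Put $n_a=|\pi_a|$, and add the vertices of $\pi_a$ to $U_{a-1}$ to get $U_a$.

Fix $n_1,\dots,n_k$ and let $u=1+\sum_an_a$. The chains are disjoint, so they are all marked with probability $\prod_aq^{n_a}$. Given the earlier choices, (6) bounds the sum of $q^{n_a}$ over the choices of $(\pi_a,y_a)$ by
$$\Delta^2u\cdot16\cdot8^{-n_a}\cdot n_a\le16\Delta^2u\,4^{-n_a}.$$
The right side also bounds the number of choices of $y_a$ when $n_a=0$. Using $u^k\le k!\,e^u$, we get
$$\mathbb E\,\kappa(z)^k\le e\,k!\,(16\Delta^2)^k\Big(\sum_{b\ge0}(e/4)^b\Big)^k\le3\,k!\,(64\Delta^2)^k.$$
Summing the exponential series gives $\mathbb E\exp(\kappa(z)/(128\Delta^2))\le6$. This suffices for $\Delta\ge256$. □

**Lemma 8.** *Let $m\ge1$ be an integer. With probability at least $1-ne^{-m}$, every component of $B(D_i,3)$ has at most $2\Delta^{17}m$ vertices.*

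**Proof of Lemma 8.** Start with a queue that contains one vertex $z$. In each step, remove a vertex $v$. If $v$ is not yet exposed, expose its mark and, if it is marked, its whole cluster. If that cluster is long, append all vertices within distance 7 of it to the queue.

If $z\in D_i$, then every vertex of its component in $B(D_i,3)$ eventually enters the queue. So it suffices to bound the number of steps.

Given the exploration so far, all that is known about the unexposed marks is that no fully marked circuit contains both an exposed and an unexposed vertex. This is a decreasing event. The next cluster is formed by circuits that lie wholly among the unexposed vertices. Its size, and the property of being long, are increasing in the unexposed marks, and they can only increase if all circuits are allowed.

Let $\xi_a$ be the number of vertices appended in step $a$, taken to be zero once the queue is empty. Put $\lambda=\Delta^{-17}$. A cluster of size $\kappa$ appends at most $\Delta^{14}\kappa$ vertices. Harris's inequality, the Cauchy–Schwarz inequality and Lemma 7 give
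$$\mathbb E[e^{\lambda\xi_a}\mid\text{past}]\le1+\max_v\mathbb E\big[e^{\kappa(v)/\Delta^3}\mathbf 1_{v\in D_i}\big]\le1+\sqrt{96\cdot2^{-r}}\le1+\frac\lambda2.$$

If the exploration lasts more than $L$ steps, then $\xi_1+\dots+\xi_L\ge L$. This has probability at most $e^{-\lambda L}(1+\lambda/2)^L\le e^{-\lambda L/2}$. Take $L=2\Delta^{17}m$ and sum over $z$. □

Now let $H$ be any $\Delta$-bounded hypergraph.

**Algorithm 2** Hypergraph MIS

1. Each vertex independently chooses a *level*, equal to $k\ge1$ with probability $2^{-k}$.
2. Call an edge *crowded* if its highest level is at most $r$ and is attained by more than $r$ of its vertices. Let $F$ consist of the vertices that have level above $r$ or lie in a crowded edge.
3. Set $I:=\emptyset$. For $k=1,\dots,r$:
   - (a) Let $V_k$ be the set of vertices of level $k$ outside $F$. Let $H_k$ have vertex set $V_k$ and edges $e\setminus I$, for all $e\in E$ with $e\subseteq I\cup V_k$.
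   - (b) Run Algorithm 1 on $H_k$.
   - (c) Use Lemma 2 in $H_k$ to extend the output over the deferred sets.
   - (d) Add the resulting set to $I$.
4. Use Lemma 2 in $H$ to extend $I$ over $B(F,3)$. Output $I$.

**Theorem 1.** *In the LOCAL model, Algorithm 2 finds an MIS of any $\Delta$-bounded hypergraph with at most $n$ vertices, with high probability, in $O(\log^7\Delta+\log^7\log n)$ rounds.*

**Proof of Theorem 1.** At stage $k$, the set $I$ is independent and consists of vertices of lower levels. Each edge $e\setminus I$ of $H_k$ is therefore nonempty and consists of the vertices of highest level in $e$. These lie outside $F$, so there are at most $r$ of them. Thus Lemmas 3–8 apply to $H_k$.

Adding an independent set of $H_k$ keeps $I$ independent, and a vertex settled in $H_k$ is then settled in $H$. So the output is an MIS whenever all applications of Lemma 2 are valid.

Next we show that $F$ is scattered. Fix an edge and a level $k$. Given that exactly $b$ of its vertices have level at least $k$, they all have level exactly $k$ with probability $2^{-b}$. So the edge is crowded with probability at most $r2^{-r}$, and
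$$\Pr[v\in F]\le(1+\Delta r)2^{-r}\le\Delta^{-30}.$$
This event depends only on the levels in $B(v,1)$, so these events are independent over a separated set.

Put $m=\lceil(c+1)\log_2(n\Delta)\rceil$ and $N=2\Delta^{17}m$. Lemma 2 is applied to $r(2W+1)+1\le\Delta$ sets in total. By Lemmas 1, 6 and 8, all their components have at most $N$ vertices, except with probability at most $\Delta n2^{-m}\le n^{-c}$.

By Lemmas 2 and 3, the number of rounds is
$$O\big(r(\log^5\Delta+\log^3N+W\log^2N)\big)=O(\log^5\Delta\,\log^2N+\log\Delta\,\log^3N).$$
Since $\log N=O(\log\Delta+\log\log n)$, the theorem follows. □

**Theorem 2.** *Let $0<\varepsilon<1$. In $O(\log^6(\Delta/\varepsilon))$ LOCAL rounds, one can compute an independent set of a $\Delta$-bounded hypergraph that settles each given vertex with probability at least $1-\varepsilon$.*

**Proof of Theorem 2.** Enlarge $\Delta$ so that $\Delta\ge1/\varepsilon$, and run Algorithm 2 without steps 3(c) and 4. This takes $O(\log^6\Delta)$ rounds, and $I$ is always independent. An unsettled vertex lies in $F$ or in a deferred set of its own level. By Lemmas 6 and 7, this has probability at most
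$$\Delta^{-30}+\Delta^6\big((W+1)\Delta^{-30}+16W2^{-r}\big)\le1/\Delta.\qquad\square$$

A *total $k$-dominating set* contains at least $k$ neighbors of every vertex. A TDS is the case $k=1$.

**Theorem 3.** *Let $G$ have $n$ vertices and maximum degree at most $\Delta$, and let a total $k$-dominating set $T_0$ be given. With high probability, a minimal total $k$-dominating set $T\subseteq T_0$ can be found in $O(k^7\log^7\Delta+\log^7\log n)$ LOCAL rounds.*

*In particular, if $G$ has no isolated vertex, then a minimal TDS can be found with high probability in $O(\log^7\Delta+\log^7\log n)$ rounds. In $O(\log^6(\Delta/\varepsilon))$ rounds, one can find a TDS from which each given vertex is removable with probability at most $\varepsilon$.*

**Proof of Theorem 3.** Define a hypergraph $H$ on $T_0$. For each vertex $v$ of $G$, take as edges all sets obtained from $N_G(v)\cap T_0$ by deleting $k-1$ vertices. These edges are nonempty, and $H$ is $\Delta^k$-bounded.

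A set $T\subseteq T_0$ meets all edges exactly if it contains at least $k$ neighbors of every vertex. So $T$ is total $k$-dominating exactly if $T_0\setminus T$ is independent. In that case, a vertex of $T$ is removable exactly if $T_0\setminus T$ does not settle it.

One round in $G_H$ takes two rounds in $G$. Apply Theorems 1 and 2, with $k=1$ and $T_0=V(G)$ for the last two statements. □

## 5. Conclusions

Minimal total dominating sets, and maximal independent sets of $\Delta$-bounded hypergraphs, can be found in $\mathrm{poly}(\log\Delta,\log\log n)$ randomized LOCAL rounds. By Appendix A, this is optimal up to the degree of the polynomial when $\log\log n\le\Delta\le n$.

We have not optimized the exponent 7, and for very large $\Delta$ the bound $O(\log^2n)$ of [6] remains better. It is open whether $O(\log\Delta)+\mathrm{poly}(\log\log n)$ rounds suffice, as they do for MIS in graphs. Our algorithm also collects whole clusters, so obtaining a comparable bound with $O(\log n)$-bit messages is a further problem.

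## Appendix A

Randomized LOCAL algorithms for MIS in graphs need $\Omega(\min\{\log\Delta/\log\log\Delta,\sqrt{\log n/\log\log n}\})$ rounds [22]. They also need $\Omega(\min\{\Delta,\log\log n/\log\log\log n\})$ rounds [23]. Graphs are hypergraphs, so both bounds apply to hypergraph MIS. The following reduction transfers them to minimal TDS.

Given a graph $G_0$, subdivide each edge $uv$ by a vertex $w_{uv}$. For each original vertex $v$, add a path $a'_va_vb_vb'_v$ and the edge $va_v$. The new graph has polynomial size and maximum degree at most $\max\{\Delta+1,3\}$. It can be simulated on $G_0$ with constant overhead.

Let $T$ be a minimal TDS of the new graph. The leaves force $a_v,b_v\in T$. Since each $w_{uv}$ is dominated, $V(G_0)\setminus T$ is independent in $G_0$.

If an original vertex $v$ lies in $T$, then by minimality some vertex has $v$ as its only neighbor in $T$. That vertex is not $a_v$, which is adjacent to $b_v$. So it is some $w_{uv}$ with $u\notin T$. Hence $V(G_0)\setminus T$ is an MIS of $G_0$.

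Combined with Theorems 1 and 3, these bounds show that both problems have randomized complexity $(\log\Delta+\log\log n)^{\Theta(1)}$ for $\log\log n\le\Delta\le n$.
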